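# Rapid Mixing Without Certificates: The Limits of Perfect Sampling from the Anti-Ferromagnetic Potts Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupling from the past decides for itself when to stop, so its output can be trusted on graphs for which no mixing bound is known. For the ferromagnetic Ising model it is also as fast as the Glauber dynamics on every graph, up to a logarithmic factor. We ask whether any sampler for the anti-ferromagnetic Potts model can be both always correct and efficient whenever the Glauber dynamics is.

Unless NP = RP, the answer is no throughout the non-uniqueness regime. Fix integers $q\ge2$, $\Delta\ge3$ and a parameter $0<B<1-q/\Delta$. We show that no sampler which is correct on all graphs of maximum degree $\Delta$ can run in expected polynomial time on those whose Glauber dynamics mixes in $O(n\log n)$ steps. This covers every choice of Markov chain, complete coupling and bounding process. We also show that it is NP-hard to distinguish graphs with mixing time $O(n\log n)$ from graphs with mixing time $e^{\Omega(n)}$. Both results hold as well for the hard-core model above its uniqueness threshold.

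# 1 Introduction

The $q$-state Potts model with parameter $B>0$ gives a colouring $x:V\to[q]$ of a graph $G=(V,E)$ a weight with one factor of $B$ for each monochromatic edge. Normalizing these weights produces the Gibbs distribution $\mu_G$. We consider the anti-ferromagnetic regime $B\in(0,1)$ on simple graphs of maximum degree $\Delta$, by which we always mean at most $\Delta$. We will also treat the hard-core model, which gives an independent set $I$ the weight $\lambda^{|I|}$.

The Glauber dynamics repeatedly resamples a uniformly chosen vertex from its conditional distribution. Its mixing time $\tau_G$ is the number of steps needed to come within total-variation distance $\frac14$ of $\mu_G$ from the worst initial state. Someone who runs this chain on a particular graph seldom knows $\tau_G$. Our subject is whether an algorithm can make up for this ignorance.

## 1.1 Approximate Sampling

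The worst-case behaviour of both models is tied to the uniqueness threshold on the $\Delta$-regular tree. This is $B=1-q/\Delta$ for the Potts model [25], and $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$ for the hard-core model. Strictly inside the uniqueness regime, Chen, Liu and Vigoda [9] proved that $\tau_G=O(n\log n)$ on every graph for the hard-core model and for $q=2$. For general $q$, Boban et al. [5] recently obtained the same bound when $q\ge(1+\delta)(1-B)\Delta$ and $\Delta$ is large in terms of $B$ and $\delta$.

Beyond the threshold, approximate sampling is NP-hard in the worst case. This is due to Sly [23] and Sly and Sun [24] for two-spin models, and to Galanis, Štefankovič and Vigoda [13] for even $q$. An extension to all $q\ge3$ by Galanis, Guo, He, Štefankovič and Vigoda is reported in [5]. Many individual graphs still mix rapidly at these parameters, and the hardness results say nothing about them.

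## 1.2 Perfect Sampling

The coupling from the past algorithm of Propp and Wilson [22] needs no mixing bound for its correctness. On monotone models, such as the ferromagnetic Ising model, it stops after $O(\tau_G\log n)$ expected steps on every graph. Huber's bounding chains [16] extend the method to models without monotonicity. They are efficient for proper colourings when $q>3\Delta$ [2], a condition since weakened to $q\geq(\frac83+o(1))\Delta$ [17] and $q\geq(\frac52+o(1))\Delta$ [10].

The thesis [8], which is our starting point, reaches $q>(3-B)\Delta$ for the Potts model. It stresses that such samplers remain usable when their run-time has not been analysed, notes that no monotone algorithm is known for the model, and asks whether perfect sampling can match approximate sampling.

Three results bear on this question.

- Göbel, Liu, Manurangsi and Pappik [14] turn any *known* bound on the mixing time into a perfect sampler. Its correctness depends on that bound being true.
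- Ding, Liu, Yin and Zhou [10] show that contracting bounding chains for the Glauber dynamics on proper colourings need $q\ge\frac52\Delta-1$. This limits one family of algorithms.
- Bhatnagar, Bogdanov and Mossel [3], in the work closest to ours, show that recognizing rapid mixing is coNP-hard when the chain is specified by an arbitrary circuit. Their result does not concern a fixed spin system or a fixed degree bound.

We call a sampler *self-certifying* if whatever it outputs can be trusted on every graph of maximum degree $\Delta$, however long it takes (Definition 2). Every coupling from the past algorithm has this property.

## 1.3 Overview

Our reduction hides the satisfying assignments of a formula in an ordered phase. The difficulty lies in the unsatisfiable case. There it is not enough that no ordered phase dominates, because even a metastable phase would slow the chain.

In Chapter 2, we define self-certifying samplers and derive a spectral form of the PCP theorem which is strong enough to exclude metastable phases. In Chapter 3, we show that the Potts model can simulate the resulting instances at every parameter beyond the uniqueness threshold. In Chapter 4, we prove a criterion for rapid mixing which tolerates the occasional failure of a gadget, and we analyse the reduction. The outcome is the following.

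**Theorem 1.** *Fix $\Delta\ge3$. Consider either the $q$-state Potts model with $q\ge2$ and $0<B<1-q/\Delta$, or the hard-core model with $\lambda>\lambda_c(\Delta)$. There is a constant $C$ such that the following hold for $n$-vertex graphs $G$ of maximum degree $\Delta$.*

1. *It is NP-hard to distinguish $\tau_G\le Cn\log n$ from $\tau_G\ge e^{n/C}$. Specifically, a deterministic polynomial-time reduction sends unsatisfiable formulae to graphs of the first kind and satisfiable formulae to graphs of the second kind.*
2. *Unless* NP = RP, *no self-certifying sampler has polynomial expected run-time on the graphs with $\tau_G\le Cn\log n$.*

# 2 Samplers and Hard Instances

Section 2.1 specifies the algorithms to which our lower bound applies. Section 2.2 constructs the NP-hard problem from which we reduce.

## 2.1 Self-Certifying Samplers

**Definition 2.** Consider a randomized algorithm which takes a graph $G$ of maximum degree $\Delta$ and either outputs a configuration or runs forever. It is a *self-certifying sampler* if, for every such $G$ and every set $U$ of configurations,
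$$\mathbb P(\text{the algorithm outputs an element of }U)\le\mu_G(U)+\tfrac14 .$$

Every sampler which is perfect on all graphs of maximum degree $\Delta$ qualifies, whatever its run-time. So does a Markov chain stopped by a convergence diagnostic which guarantees total-variation error at most $\frac14$.

Coupling from the past qualifies even when it may fail to terminate. Let $\phi_1,\phi_2,\dots$ be independent random maps, each preserving $\mu_G$. The event that $\phi_1\circ\cdots\circ\phi_T$ is constant with value in $U$ increases with $T$. Applying the composition to an independent sample from $\mu_G$ shows that this event has probability at most $\mu_G(U)$. It does not matter how the maps are generated or how coalescence is detected, so the time-dependent processes of [2, 8] are included.

## 2.2 Label Systems

**Definition 3.** A *label system* with parameters $(m,d,D)$ consists of a set $S$ of *sites* and two symmetric matrices.

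- The matrix $P$ is indexed by $S$ and is stochastic. It has zero diagonal, entries at most $1/D$, at most $d$ non-zero entries in each row, and second largest eigenvalue at most $\frac58$.
- The matrix $A$ is indexed by $S\times[m]$ and satisfies $0\le A(va,wa')\le P(v,w)$.

Sites $v,w$ are *adjacent* if $P(v,w)>0$. For a labelling $\sigma:S\to[m]$, we write $A_\sigma(v,w)=A(v\sigma_v,w\sigma_w)$.

We use two standard results. First, there is $\gamma>0$ such that 3-SAT reduces to distinguishing satisfiable formulae from those in which every assignment violates a $\gamma$ fraction of the clauses, where each clause has three distinct variables and each variable occurs in five clauses [12]. Second, for every number of vertices one can construct in polynomial time a regular multigraph of constant degree whose normalized adjacency matrix has all non-trivial eigenvalues in $[-\frac12,\frac12]$ (see [15]).

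The next proof adapts the analytic approach to parallel repetition of Dinur and Steurer [11].

**Lemma 4.** *There are constants $\rho<1$ and $d_0$ with the following property. For fixed integers $k,D\ge1$, a 3-CNF formula can be transformed in polynomial time into a label system with parameters $(7^k,d_0^kD,D)$ and $|S|>D$. The entries of the system lie in a fixed finite set of rationals, and:*

1. *if the formula is satisfiable, then $A_\sigma=P$ for some $\sigma$;*
2. *otherwise, $g^{\mathsf T}A_\sigma g\le\rho^k\|g\|^2$ for every $\sigma$ and every non-negative $g\in\mathbb R^S$.*

*Proof.* Put the formula in the above form and let $S_1$ be its set of clauses. The seven labels of a clause are its satisfying assignments. Let $P_{\rm ex}$ be the matrix of an expander on $S_1$, and let $15P_0(v,w)$ be the number of variables shared by $v$ and $w$. The matrix $P_0$ is stochastic and positive semidefinite.

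For $f:S_1\times[7]\to\mathbb R$, a variable $z$ and a truth value $c$, define
$$(Tf)(v)=\sum_af(v,a),\qquad (R_0f)(z,c)=\frac1{\sqrt{15}}\sum_{v\ni z}\ \sum_{a:\,a(z)=c}f(v,a).$$
Put $Rf=2^{-1/2}(R_0f,\,P_{\rm ex}Tf)$, and let
$$A_1=R^{\mathsf T}R,\qquad P_1=\tfrac12(P_0+P_{\rm ex}^2).$$
Then $0\le A_1(va,wa')\le P_1(v,w)$, with equality on the right for labels taken from one satisfying assignment. The non-trivial eigenvalues of $P_1$ lie in $[0,\frac58]$, and each row has at most a constant number $d_0$ of non-zero entries.

Suppose that the formula is unsatisfiable. We claim that, for a constant $\rho<1$,
$$\|Rf\|^2\le\rho\|Tf\|^2\qquad\text{for all }f\ge0.\tag{1}$$
Fix $g=Tf$ with $\|g\|=1$. By convexity we may assume that $f(v,a)=g_v\mathbf 1[a=\sigma_v]$ for a labelling $\sigma$. Then $R_0f=R_\sigma g$ for a non-negative matrix $R_\sigma$. Its norm is at most one, because $R_\sigma^{\mathsf T}R_\sigma\le P_0$ entrywise.

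At least $\gamma|S_1|/5$ variables receive both truth values from $\sigma$. Otherwise, giving the remaining variables their unanimous values would violate too few clauses. A variable which receives both values contributes at most $17/15$ to $\|R_\sigma\mathbf 1\|^2$, rather than $25/15$. Hence $\|R_\sigma\mathbf 1\|^2\le(1-\gamma')|S_1|$, where $\gamma'=8\gamma/75$.

If $h$ is the norm of the component of $g$ orthogonal to $\mathbf 1$, it follows that
$$\|R_\sigma g\|\le1-\gamma'/2+h,\qquad\|P_{\rm ex}g\|^2\le1-3h^2/4 .$$
Both norms are also at most one. Considering $h\le\gamma'/4$ and $h>\gamma'/4$ separately proves (1).

Since $R$ and $T$ have non-negative entries, we may use (1) to replace $R$ by $T$ in one tensor coordinate at a time. Thus
$$\|R^{\otimes k}f\|^2\le\rho^k\|T^{\otimes k}f\|^2\qquad\text{for all }f\ge0.\tag{2}$$

Finally, let $Q$ be the matrix indexed by $[D+1]$ with zero diagonal and all other entries $1/D$. Set
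$$S=S_1^k\times[D+1],\qquad P=P_1^{\otimes k}\otimes Q,\qquad A=A_1^{\otimes k}\otimes Q.$$
The eigenvalues of $Q$ are $1$ and $-1/D$, so this is a label system, and the first assertion is immediate. Moreover, $A\preceq A_1^{\otimes k}\otimes I$. Applying (2) to $f(v,a)=g_v\mathbf 1[a=\sigma_v]$ on each of the $D+1$ copies of $S_1^k$ gives the second assertion. □

The feature we need is that $\rho^k\log m\to0$, where $m=7^k$. An interaction strong enough to overcome the entropy $\log m$ of a label in the satisfiable case can therefore remain weak in the unsatisfiable case.

# 3 Gadgets Beyond the Uniqueness Threshold

In this chapter we simulate label systems with graphs of maximum degree $\Delta$. The use of gadgets whose terminals are nearly independent given a phase goes back to Sly [23], and was developed in [13, 24]. We obtain such gadgets for all $q$ by a compactness argument, without identifying the phases.

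Until Section 3.5, we fix the Potts model with $0<B<1-q/\Delta$. Let $u\in\mathbb R^q$ be the uniform distribution and $e_c$ the point mass at $c$. Put $b=1-B$ and $\kappa=-b/(q-b)\in(-1,0)$.

**Definition 5.** A *gadget* is a simple graph of maximum degree $\Delta$ with a list of distinct *terminals*, each of degree at most $\Delta-1$. Its *signature* is the law of the colours of its terminals. A non-zero function $[q]^N\to[0,\infty)$ is *realizable* if, once normalized, it is a limit of signatures.

Realizability is preserved by limits, by tensor products and by summing out variables. It is also preserved by *attachment*, in which we add a graph on new vertices, join some terminals to it by one edge each while respecting the degree bound, and remove those terminals from the list. Indeed, attachment multiplies the signature by a fixed positive function and then sums out variables.

## 3.1 Long-Range Order

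The functional $\Psi$ below is the usual first-moment exponent for random bipartite graphs [13, 21]. We need only one good graph of each size, so no second moment is required.

**Lemma 6.** *There is $\delta>0$ such that, for arbitrarily large $N$, some gadget with terminals $z_1,\dots,z_N$ satisfies*
$$\mathbb E\,\Big\|\frac1N\sum_ie_{x(z_i)}-u\Big\|^2\ge\delta .$$

*Proof.* Choose $\epsilon>0$ so that $B'=B+\epsilon b<1-q/\Delta$. Let $M(i,j)$ equal $B'$ if $i=j$ and $1$ otherwise. Join two sets of $n$ vertices by $\Delta$ independent uniform perfect matchings, and mark each edge independently with probability $\epsilon$. Call the result $\Gamma$, and let $\mu_\Gamma$ be the Gibbs distribution on its multigraph of unmarked edges.

The *planted distribution* gives a pair $(\Gamma,x)$ probability proportional to $\mathbb P(\Gamma)$ times the weight of $x$ in this multigraph. Given $\Gamma$, the colouring has law $\mu_\Gamma$. Summing over the marks gives an edge with colours $(i,j)$ the weight $M(i,j)$. Given the matchings and $x$, each such edge is marked independently with probability $\epsilon/M(i,j)$.

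For a distribution $\theta$ on $[q]^2$ with marginals $\alpha,\alpha'$, and with $H$ denoting entropy, define
$$\Psi(\theta)=\Delta\Big(H(\theta)+\sum_{i,j}\theta(i,j)\log M(i,j)\Big)-(\Delta-1)\big(H(\alpha)+H(\alpha')\big).$$
Let $\theta_1,\dots,\theta_\Delta$ be the empirical distributions of colour pairs on the matchings, and let $\hat\theta$ be their average. These all have the same marginals. Up to polynomial factors, there are $e^{n(H(\alpha)+H(\alpha'))}$ colourings with given marginals, and a uniform matching produces a feasible $\theta$ with probability $e^{n(H(\theta)-H(\alpha)-H(\alpha'))}$. A feasible tuple therefore has total weight
$$\exp\Big(\frac n\Delta\sum_j\Psi(\theta_j)+O(\log n)\Big).$$
By concavity of $H$, we have $\frac1\Delta\sum_j\Psi(\theta_j)\le\Psi(\hat\theta)$, with equality when the $\theta_j$ coincide. There are polynomially many tuples. Hence $\hat\theta$ is within any fixed distance of a maximizer of $\Psi$, except with planted probability $e^{-\Omega(n)}$.

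Let $\theta$ be a maximizer, with marginals $\alpha,\alpha'$. Non-negativity of relative entropy gives, for every $\theta'$,
$$\Psi(\theta')\ge\Delta\Big(H(\theta')+\sum_{i,j}\theta'(i,j)\log\big[M(i,j)(\alpha_i\alpha'_j)^{1-1/\Delta}\big]\Big),$$
with equality at $\theta'=\theta$. So $\theta$ also maximizes the right-hand side, which forces
$$\theta(i,j)\propto M(i,j)(\alpha_i\alpha'_j)^{1-1/\Delta}.\tag{3}$$

We claim that $\alpha$ and $\alpha'$ are not both uniform. If they were, then $\theta\propto M$. Take $\varphi:[q]\to\mathbb R$ with mean zero and variance one under $u$, and put $\kappa'=(B'-1)/(q-1+B')$. Multiply $\theta(i,j)$ by $1+h(\varphi(i)-\varphi(j))$ for a small $h$. The marginals are multiplied by $1\pm h(1-\kappa')\varphi$, and $\Psi$ changes by
$$h^2(1-\kappa')\big[(\Delta-1)(1-\kappa')-\Delta\big]+O(h^3).$$
The bracket is positive because $\Delta(1-B')>q$. This contradiction proves the claim.

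Let $\hat r$ and $\hat r'$ be the empirical colour distributions of the left and right ends of the marked edges. By (3) and Chernoff's bound, they are close to the normalizations of $\alpha^{1-1/\Delta}$ and $(\alpha')^{1-1/\Delta}$ for some maximizer. The set of maximizers is compact. So there are $\delta_1,c_1>0$ such that, for large $n$, the event
$$\mathcal G=\big\{\text{at least }\epsilon n\text{ edges are marked, and }\|\hat r-u\|^2+\|\hat r'-u\|^2\ge\delta_1\big\}$$
has planted probability at least $1-e^{-c_1n}$.

It remains to remove parallel edges. Choose $c_2>0$ with $B^{-c_2}\le e^{c_1/2}$. Two uniform matchings share at least $j$ edges with probability at most $1/j!$, and planting multiplies the probability of any $\Gamma$ by at most $B^{-\Delta n}$. The planted probability of more than $c_2n$ surplus parallel edges therefore tends to zero.

For large $n$, some $\Gamma$ thus has at most $c_2n$ surplus edges and $\mu_\Gamma(\mathcal G^c)\le2e^{-c_1n}$. Deleting the surplus unmarked edges leaves a simple graph in which $\mathcal G^c$ has probability at most $2e^{-c_1n/2}\le\frac12$. On one side, say the left, we then have $\mathbb E\|\hat r-u\|^2\ge\delta_1/4$.

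For each marked edge, add a pendant terminal at its left end. This does not change the law of the other vertices. If the neighbour of a terminal $z$ has colour $c$, then $e_{x(z)}-u$ has conditional mean $\kappa(e_c-u)$. Jensen's inequality gives the lemma with $\delta=\kappa^2\delta_1/4$. □

## 3.2 Phases

We use the theorem of de Finetti and Ryll-Nardzewski [18, Chapter 1]: if all subsequences of an infinite random sequence in $[q]$ have the same law, then this law is a mixture of i.i.d. laws, and the mixing measure is unique.

**Lemma 7.** *There is a probability measure $\pi$ on distributions over $[q]$ such that $\int r^{\otimes N}\,d\pi(r)$ is realizable for every $N$. It is invariant under permutations of the colours and is not concentrated at $u$.*

*Proof.* In a gadget from Lemma 6, regard $\xi_i=e_{x(z_i)}-u$ as a vector of norm at most one in $L^2(\mu;\mathbb R^q)$, where $\mu$ is the Gibbs distribution. Let $\bar\xi$ be the average of these vectors. Since $\|\bar\xi\|^2\ge\delta$, at least a $\delta/2$ fraction of the terminals satisfy $\langle\xi_i,\bar\xi\rangle\ge\delta/2$. Keep only these. The average of $\xi_i$ over any non-empty set of them has norm at least $\delta/2$.

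Fix $j$, and partition the distributions on $[q]^j$ into finitely many cells of total-variation diameter at most $1/j$. By Ramsey's theorem, a sufficiently large gadget has $2j$ retained terminals whose increasing $j$-tuples all have laws in one cell. For $N\le j$, any two increasing $N$-tuples among the first $j$ of these terminals then have laws within $1/j$. To see this, extend both tuples using the later terminals.

Let $j\to\infty$ along a subsequence on which the law of the first $N$ terminals converges for every $N$. The limit is an infinite sequence whose subsequences all have the same law. Let $\pi$ be its mixing measure. Uniqueness shows that $\pi$ inherits the colour symmetry of the signatures. The bound on averages passes to the limit, and letting $N\to\infty$ gives $\int\|r-u\|^2d\pi\ge\delta^2/4$. □

**Lemma 8.** *There is a distribution $r^*\ne u$, with orbit $\mathcal O$ under permutations of the colours, such that $\sum_{r\in\mathcal O}r^{\otimes N}$ is realizable for every $N$.*

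*Proof.* Attaching a graph to spare terminals reweights $\pi$ by a positive symmetric polynomial in $r$. A terminal with law $r$ contributes the factor $1-br(c)$ when its new neighbour has colour $c$. Put $p_j(r)=\sum_c(1-br(c))^j$, so that $p_1=q-b$.

A single vertex joined to two terminals has weight
$$Z_2=p_2=(q-b)^2/q+b^2\|r-u\|^2.$$
For $3\le j\le q$, let $Z_j$ be the weight of a path on $j$ vertices, each joined to one terminal. Expanding each path edge as $1-b\mathbf 1[c=c']$ shows that $Z_j$ is $(-b)^{j-1}p_j$ plus a polynomial in $p_1,\dots,p_{j-1}$. The vector $\Lambda(r)=(\log Z_2,\dots,\log Z_q)$ therefore determines $p_1,\dots,p_q$, and hence the orbit of $r$.

The convex function $\omega\mapsto\max_{r\in\operatorname{supp}\pi}\langle\omega,\Lambda(r)\rangle$ is differentiable almost everywhere. At a point of differentiability, all maximizers have the same value of $\Lambda$, so they lie in one orbit $\mathcal O$. Choose such a point $\omega=(\omega_2,\dots,\omega_q)$ with positive entries and close to $(1,0,\dots,0)$. Since $Z_2(r)>Z_2(u)$ for some $r$ in the support, $u\notin\mathcal O$.

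Attach $\lfloor h\omega_j\rfloor$ copies of the graph with weight $Z_j$, for each $j$. This reweights $\pi$ by $\exp(h\langle\omega,\Lambda\rangle+O(1))$. As $h\to\infty$, the normalized measures concentrate at $\mathcal O$. They are invariant under permutations of the colours, so they converge to the uniform measure on $\mathcal O$. □

## 3.3 Blocks

Put $t=\|r^*-u\|$ and $\Theta=\{(r-u)/t:r\in\mathcal O\}$. We call the unit vectors $s\in\Theta$ *phases*, and write $r_s=u+ts$. Let $\delta_0$ be the least distance between distinct phases, and let
$$Y=\{(s'-s)/\delta_0:\ s,s'\in\Theta,\ \|s'-s\|=\delta_0\}.$$
This is a finite set of unit vectors with $Y=-Y$.

Let $\Sigma_m$ be the set of tuples $\mathbf s=(s_0,\dots,s_m)\in\Theta^{m+1}$ in which exactly one index $a\in[m]$ has $s_a\ne s_0$, and $\|s_a-s_0\|=\delta_0$ for this index. We call $a$ the *label* of $\mathbf s$, and $(s_a-s_0)/\delta_0\in Y$ its *orientation*. The orientation allows blocks to interact without any global choice of a preferred colour.

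**Lemma 9.** *For all $m$ and $N$, the distribution*
$$\frac1{|\Sigma_m|}\sum_{\mathbf s\in\Sigma_m}\ \bigotimes_{i=0}^mr_{s_i}^{\otimes N}\tag{4}$$
*is realizable.*

*Proof.* Take one group of terminals for each $i\in\{0,\dots,m,*\}$. Call a weight function $f$ on tuples of phases *attainable* if $\sum_{\mathbf s}f(\mathbf s)\bigotimes_ir_{s_i}^{\otimes N}$ is realizable for every $N$. The constant function is attainable by Lemma 8.

Diagonalizing the interaction matrix shows that a path with $\ell\ge2$ edges, between terminals coloured $c$ and $c'$, has weight proportional to
$$1+q\kappa^\ell\langle e_c-u,e_{c'}-u\rangle.\tag{5}$$
Attaching it between groups $i$ and $j$ multiplies $f$ by the positive factor $1+c_\ell\langle s_i,s_j\rangle$, where $c_\ell=qt^2\kappa^\ell$. The numbers $c_\ell$ alternate in sign and tend to zero. For any real $h$, we may use $\lfloor h/c_\ell\rfloor$ paths of the appropriate parity and let $\ell\to\infty$. This multiplies $f$ by $\exp(h\langle s_i,s_j\rangle)$.

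We first force $\|s_*-s_0\|=\delta_0$, or equivalently $\langle s_*,s_0\rangle=z_0$ with $z_0=1-\delta_0^2/2$. For $\ell=2,3$, put $\omega_\ell=(1+c_\ell z_0)/|c_\ell|>0$. Since $c_2>0>c_3$, the strictly concave function
$$z\mapsto\omega_2\log(1+c_2z)+\omega_3\log(1+c_3z)$$
has its maximum at $z_0$. Attaching $\lfloor h\omega_\ell\rfloor$ paths of length $\ell$ between groups $0$ and $*$, and letting $h\to\infty$, attains the indicator of this constraint.

Next multiply by
$$\exp\Big(-h\Big\|\sum_{a=1}^m(s_a-s_0)-(s_*-s_0)\Big\|^2\Big),$$
which is a constant times a product of the pair factors above. Letting $h\to\infty$ imposes $\sum_a(s_a-s_0)=s_*-s_0$. Taking the inner product with $s_0$ gives
$$\sum_a\|s_a-s_0\|^2=\|s_*-s_0\|^2=\delta_0^2 .$$
By the minimality of $\delta_0$, exactly one $s_a$ differs from $s_0$, and it equals $s_*$. Conversely, every element of $\Sigma_m$ arises in this way from exactly one $s_*$. Summing out group $*$ proves the lemma. □

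## 3.4 Simulating a Label System

In the next lemma, "fixed" and "bounded" mean independent of the particular label system.

**Lemma 10.** *There is a constant $L\ge1$, depending only on the model, with the following property. Fix $m,d,D$, a finite set of permitted entries, and $K,\eta>0$. Put $\beta=Lm^2K/D$.*

*Given a label system with these parameters, one can construct in polynomial time a graph $G$ of maximum degree $\Delta$. It consists of one copy of a fixed block for each site, and boundedly many internally disjoint paths of bounded length between the blocks of each pair of adjacent sites. If $X$ is the set of configurations of the block, then the joint law of the blocks under $\mu_G$ is*
$$\bar\mu(x)\propto\prod_{v\in S}\nu_v(x_v)\,\exp\Big(\sum_{\{v,w\}\text{ adjacent}}W_{vw}(x_v,x_w)\Big),\qquad x\in X^S,\tag{6}$$
*where the $\nu_v$ belong to a fixed finite family of positive distributions on $X$. There are fixed maps $a:X\to[m]$ and $y:X\to Y$ such that, with*
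$$J_{vw}(x,x')=K\,A\big(v\,a(x),\,w\,a(x')\big)\,\langle y(x),y(x')\rangle,$$
*the following hold.*

- **(S1)** *Under each $\nu_v$, every value in $[m]\times Y$ of the pair $(a,y)$ has probability at least $1/(Lm)$.*
- **(S2)** *We have $|W_{vw}|\le\beta$ and $|J_{vw}|\le\beta$ everywhere.*
- **(S3)** *For each ordered adjacent pair $v,w$ and each $x'\in X$, there is a set $F_{vw}(x')\subseteq X$ of $\nu_v$-measure at most $\eta$. We have $|W_{vw}(x,x')-J_{vw}(x,x')|\le\eta$ unless $x\in F_{vw}(x')$ or $x'\in F_{wv}(x)$.*

*Proof.* For each adjacent pair $v,w$, expand by bilinearity
$$\frac K{\delta_0^2}\sum_{a,a'}A(va,wa')\,\langle s_a-s_0,\ s'_{a'}-s'_0\rangle=\sum_{i,j=0}^m\gamma_{ij}\langle s_i,s'_j\rangle .\tag{7}$$
The coefficients lie in a fixed finite set, sum to zero, and satisfy $\sum|\gamma_{ij}|\le4m^2K/(\delta_0^2D)$. If $\mathbf s,\mathbf s'\in\Sigma_m$ have labels $a,a'$ and orientations $y,y'$, then (7) equals $KA(va,wa')\langle y,y'\rangle$.

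Let $\ell$ be a large integer. For every $\gamma_{ij}\ne0$, choose $\ell'\in\{\ell,\ell+1\}$ so that $c_{\ell'}$ has the sign of $\gamma_{ij}$. Join group $i$ of block $v$ to group $j$ of block $w$ by a bundle of $\lfloor\gamma_{ij}/c_{\ell'}\rfloor$ paths of length $\ell'$, using fresh terminals for each path.

Take $N$ large enough to supply all the bundles at a site, and to leave $\ell$ designated *read-out* terminals unused in each group. The block is a gadget whose signature is within total-variation distance $1/\ell$ of (4), and every $\nu_v$ is its Gibbs distribution. Summing out the interiors of the paths gives (6), where $W_{vw}$ is the sum of the logarithms of the factors (5).

For $x\in X$, choose $\hat{\mathbf s}(x)\in\Sigma_m$ to minimize the sum over $i$ of the distances between $r_{\hat s_i}$ and the empirical distribution of the read-out terminals in group $i$. Break ties by a fixed order. Let $a(x)$ and $y(x)$ be the label and orientation of $\hat{\mathbf s}(x)$.

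All asymptotics below are as $\ell\to\infty$. Under (4), we have $\hat{\mathbf s}=\mathbf s$ with probability $1-o(1)$. Since $|\Sigma_m|\le m|\Theta|^2$, (S1) holds for large $\ell$ if $L\ge2|\Theta|^2$.

For a path $p$, let $\xi_p$ and $\xi'_p$ be the vectors $e_c-u$ at its two ends. Write $\operatorname{avg}_{ij}$ for the average over the bundle $(i,j)$. Uniformly in the configurations,
$$W_{vw}=\sum_{i,j}\frac{\gamma_{ij}}{t^2}\operatorname{avg}_{ij}\langle\xi_p,\xi'_p\rangle+o(1).$$
Thus (S2) holds for large $\ell$ if also $L\ge5/(\delta_0t)^2$.

Finally, write $\hat{\mathbf s}=\hat{\mathbf s}(x)$ and $\hat{\mathbf s}'=\hat{\mathbf s}(x')$. Then
$$\operatorname{avg}_{ij}\langle\xi_p,\xi'_p\rangle-t^2\langle\hat s_i,\hat s'_j\rangle=\operatorname{avg}_{ij}\langle\xi_p-t\hat s_i,\ \xi'_p\rangle+\operatorname{avg}_{ij}\langle t\hat s_i,\ \xi'_p-t\hat s'_j\rangle .$$
Fix any $x'$. Under (4), given $\mathbf s$, the vectors $\xi_p$ are independent with mean $ts_i$, and the size of the bundle tends to infinity. By Chebyshev's inequality, the first term on the right tends to zero in probability, uniformly in $x'$. The same holds for $x\sim\nu_v$, since the signatures differ by at most $1/\ell$. Likewise, the second term tends to zero in $\nu_w$-probability, uniformly in $x$.

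Choose a sufficiently small fixed tolerance. Let $F_{vw}(x')$ be the set of $x$ for which the first term exceeds this tolerance in absolute value in some bundle. Define $F_{wv}(x)$ in the same way from the second term. Then (S3) holds for large $\ell$.

The block, the bundle sizes and the maps $a,y$ are finite data, which we build into the algorithm. □

## 3.5 The Hard-Core Model

For the hard-core model we replace Lemma 8 by the gadget of Sly and Sun [24]; see also [7, Definitions 6 and 7]. Let a terminal now be a pair $(z^+,z^-)$ of vertices of degree at most $\Delta-1$, with different terminals disjoint. Their result gives, for $\lambda>\lambda_c(\Delta)$, numbers $0<p_{-1}<p_{1}<1$ such that $r_1^{\otimes N}+r_{-1}^{\otimes N}$ is realizable for every $N$. Here $r_s$ occupies $z^+$ with probability $p_s$ and, independently, $z^-$ with probability $p_{-s}$.

**Lemma 11.** *Lemmas 9 and 10 hold for the hard-core model with $\lambda>\lambda_c(\Delta)$, taking $\Theta=Y=\{\pm1\}$ and $\delta_0=2$.*

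*Proof.* Diagonalize $\left(\begin{smallmatrix}1&\sqrt\lambda\\ \sqrt\lambda&0\end{smallmatrix}\right)$, and let $\kappa\in(-1,0)$ now be the ratio of its eigenvalues. A path with $\ell\ge2$ edges and end states $c,c'\in\{0,1\}$ has positive weight proportional to
$$\chi(c)\chi(c')\big(1+\kappa^\ell\psi(c)\psi(c')\big),$$
where $\chi>0$ and $\psi(0)\ne\psi(1)$. Wherever we joined two terminals by a path, we now use two paths, one between their $z^+$ vertices and one between their $z^-$ vertices.

A terminal in state $(c^+,c^-)$ which is used in this way acquires the factor $\chi(c^+)\chi(c^-)$. This has the same mean under $r_1$ and $r_{-1}$. Absorbing it therefore replaces $r_s$ by a tilted product law and leaves the weights of the phases unchanged.

Put $\xi=(\psi(c^+),\psi(c^-))$. The remaining weight of the double path is $\exp(\kappa^\ell\langle\xi,\xi'\rangle+O(\kappa^{2\ell}))$. The tilted means $\bar\xi_1$ and $\bar\xi_{-1}$ of $\xi$ are distinct and differ by a swap of coordinates. Hence
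$$\langle\bar\xi_s,\bar\xi_{s'}\rangle=t_0+t^2ss'$$
for constants $t_0$ and $t>0$.

With $c_\ell=t^2\kappa^\ell$, we can thus multiply attainable functions by $\exp(hs_is_j)$ for every real $h$. Letting $h\to-\infty$ forces $s_*=-s_0$, and the rest of Lemma 9 is unchanged.

In Lemma 10, let $X$ be the set of independent sets of the block. Let $\nu_v$ be its Gibbs distribution, tilted by $\chi$ at the terminals in use. Choose the block so accurately that each of the finitely many tilted signatures is within $1/\ell$ of its ideal. The proof then applies with $\bar\xi_s$ in place of $ts$, and with $L$ enlarged to allow for $\max\|\xi\|^2$. The constant $t_0$ cancels because $\sum\gamma_{ij}=0$. □

# 4 The Hardness of Certifying Convergence

Section 4.1 proves a Poincaré inequality for distributions of the form (6). In Section 4.2, we choose the parameters of the reduction and treat unsatisfiable and satisfiable formulae in turn. Section 4.3 completes the proof of the main theorem. Everything in this chapter applies to both models.

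## 4.1 A Criterion for Rapid Mixing

A Dobrushin condition maximizes each interaction over configurations and then takes a matrix norm. We need to take the norm first and maximize afterwards. For this we use the Bochner method of expanding the square of the generator [6]. Anari et al. [1] give a related criterion on the hypercube, in terms of a pointwise bound on the Hessian. Here we must also accommodate the exceptional sets in (S3).

**Lemma 12.** *Let $\bar\mu$ have the form (6), where each site has at most $d\geq1$ neighbours. Suppose that (S2) and (S3) hold, with $\beta^2d\le\frac1{100}$ and $\eta\le\beta^2e^{-2\beta d}$. Suppose further that*
$$2\sum_{\{v,w\}}J_{vw}(x_v,x_w)\,g_vg_w\le\tfrac14\sum_vg_v^2\qquad\text{for all }x\in X^S,\ g\in\mathbb R^S.\tag{8}$$
*Then, after conditioning on the states of any set of sites, every function $f$ satisfies*
$$\operatorname{Var}f\le2\sum_v\mathbb E\,(Q_vf)^2,\qquad\text{where }Q_vf=f-\mathbb E[f\mid x_{S\setminus\{v\}}].$$

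*Proof.* We work in the conditional distribution, where $Q_v=0$ at the conditioned sites. Each $Q_v$ is an orthogonal projection. For non-adjacent sites these projections commute, so $\mathbb E[Q_vf\,Q_wf]\ge0$.

Now let $v,w$ be adjacent free sites, and condition on all other sites. Abbreviate $W=W_{vw}$ and $J=J_{vw}$. The law of $(x_v,x_w)$ has density $e^W/Z$ with respect to a product distribution $p\otimes p'$, where $p\le e^{2\beta d}\nu_v$ and $p'\le e^{2\beta d}\nu_w$. Write $\mathbb E'$ for expectation under this conditional law. Until (11), inner products and norms are taken in $L^2(p\otimes p')$.

Let $E_1$ and $E_2$ average over $p$ and $p'$ respectively, and let $\Pi=(I-E_1)(I-E_2)$. Put
$$g=e^WQ_vf,\qquad h=e^WQ_wf,\qquad\Xi=\|g\|^2+\|h\|^2 .$$
Then $E_1g=0$ and $E_2h=0$, so $\langle g,h\rangle=\langle\Pi g,\Pi h\rangle$.

The function $e^{-W}(g-h)=Q_vf-Q_wf$ is a function of $x_v$ plus a function of $x_w$, and so is annihilated by $\Pi$. Hence $\Pi(g-h)=\Pi\big((1-e^{-W})(g-h)\big)$. Since $\beta\le\frac1{10}$, we obtain $\|\Pi(g-h)\|^2\le3\beta^2\Xi$, and therefore
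$$\langle g,h\rangle\ge\tfrac12\big(\|\Pi g\|^2+\|\Pi h\|^2\big)-\tfrac32\beta^2\Xi.\tag{9}$$

Let $F$ and $F'$ be the events $x_v\in F_{vw}(x_w)$ and $x_w\in F_{wv}(x_v)$. The function $R=(1+J)e^{-W}-1$ satisfies $|R|\le3\beta$ everywhere. Outside $F\cup F'$ it satisfies $|R|\le2\beta^2$, because $|W-J|\le\beta^2$ there.

We have $h=E_1h+\Pi h$, where $E_1h$ depends only on $x_w$. For each $x_w$, the event $F$ has $p$-probability at most $\beta^2$. Thus
$$\|\mathbf 1_Fh\|\le\beta\|h\|+\|\Pi h\|,\qquad\text{and similarly}\qquad\|\mathbf 1_{F'}g\|\le\beta\|g\|+\|\Pi g\|.$$
By the Cauchy–Schwarz inequality,
$$\begin{aligned}|\langle g,Rh\rangle|&\le8\beta^2\|g\|\|h\|+3\beta\|g\|\|\Pi h\|+3\beta\|h\|\|\Pi g\|\\&\le\tfrac{17}2\beta^2\Xi+\tfrac12\big(\|\Pi g\|^2+\|\Pi h\|^2\big).\end{aligned}\tag{10}$$

Observe that
$$\langle g,h\rangle+\langle g,Rh\rangle=Z\,\mathbb E'[(1+J)\,Q_vf\,Q_wf],\qquad\Xi\le e^\beta Z\,\mathbb E'[(Q_vf)^2+(Q_wf)^2].$$
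Combining (9) and (10) therefore gives
$$\mathbb E'[Q_vf\,Q_wf]\ge-\mathbb E'[J\,Q_vf\,Q_wf]-12\beta^2\,\mathbb E'[(Q_vf)^2+(Q_wf)^2].\tag{11}$$

Let $\mathcal L=\sum_vQ_v$. Average (11) over the other sites, sum over adjacent pairs, and apply (8) at each $x$ to the vector $(Q_vf(x))_v$. This yields
$$\mathbb E(\mathcal Lf)^2\ge\big(1-\tfrac14-24\beta^2d\big)\sum_v\mathbb E(Q_vf)^2\ge\tfrac12\,\mathbb E[f\,\mathcal Lf].$$
Every non-zero eigenvalue of the positive semidefinite operator $\mathcal L$ is thus at least $\frac12$. Its kernel consists of the constants, because the distribution is positive on a product space. □

For a set $U$ of coordinates, let $\operatorname{Ent}_Uf$ be the expectation of $f\log\big(f/\mathbb E[f\mid x_{U^c}]\big)$. We omit $U$ when it contains all coordinates. The next theorem, which we state without proof, converts spectral independence into an entropy inequality.

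**Theorem 13** ([9]; [4, Theorem 1.7])**.** *Consider a distribution of the form (6) in which each site has at most $d$ neighbours. Suppose that, after conditioning on any set of sites, every state of every free site has probability at least $b_0$, and all functions $f_v:X\to\mathbb R$ satisfy*
$$\operatorname{Var}\sum_vf_v(x_v)\le2\sum_v\operatorname{Var}f_v(x_v).$$
*Then $\operatorname{Ent}f\le C_1\sum_v\operatorname{Ent}_vf$ for all $f\ge0$, where $C_1$ depends only on $d$ and $b_0$.*

The statement in [4] assumes symmetric edge matrices, but this is no restriction. Properly colour the sites with $d+1$ colours, and use external fields to confine each colour class to its own copy of $X$. The edge matrices can then be extended symmetrically.

## 4.2 Structure of the Reduction

Fix $\zeta\in(0,\frac1{12}]$ such that $\langle y,y'\rangle\le1-12\zeta$ for all distinct $y,y'\in Y$. We choose the remaining constants in the following order.

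1. Put $m=7^k$ and $K=(3+\log(Lm))/\zeta$, and choose $k$ so that $K\rho^k\le\frac14$.
2. Put $d=d_0^kD$ and $\beta=Lm^2K/D$, and choose $D\ge5$ so that $\beta^2d\le\frac1{100}$.
3. Choose $\eta>0$ so that $\eta\le\beta^2e^{-2\beta d}$ and
$$\eta d\big(1+e^{2\beta d(d+1)}+2\beta dLm\big)\le1.\tag{12}$$

Given a formula, apply Lemma 4 and then Lemma 10 or 11. The result is an $n$-vertex graph $G$ with $|S|\le n=O(|S|)$ and $|S|\ge6$.

For a configuration $x$ of the blocks, let $\sigma(x)$ be the labelling $v\mapsto a(x_v)$, and define
$$\operatorname{val}(x)=\frac1{|S|}\sum_{v,w}A_{\sigma(x)}(v,w),\qquad\mathcal E(x)=\sum_{\{v,w\}}A_{\sigma(x)}(v,w)\,\langle y(x_v),y(x_w)\rangle.$$
The value can be computed in polynomial time. Moreover, $\mathcal E(x)\le\frac12|S|\operatorname{val}(x)$ and $\sum_{\{v,w\}}J_{vw}=K\mathcal E$.

### 4.2.1 Unsatisfiable Formulae

**Lemma 14.** *If the formula is unsatisfiable, then $\operatorname{val}(x)\le\frac14$ for every $x$, and $\tau_G=O(n\log n)$.*

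*Proof.* Lemma 4 with $g=\mathbf 1$ gives $\operatorname{val}(x)\le\rho^k\le\frac14$. Applied to the vector $(|g_v|)_v$, it gives (8), since $|J_{vw}|\le KA_{\sigma(x)}(v,w)$ and $K\rho^k\le\frac14$.

Apply Lemma 12 to $f=\sum_vf_v(x_v)$. As $\mathbb E(Q_vf)^2\le\operatorname{Var}f_v(x_v)$, we obtain the variance hypothesis of Theorem 13. This passage from a Poincaré inequality to spectral independence is as in [1]. Conditional marginals are at least $e^{-2\beta d}\min_{v,x}\nu_v(x)$, which is bounded below by a positive constant. So Theorem 13 applies to $\bar\mu$.

We now transfer its conclusion to $\mu_G$. Let $U$ be the set of interior vertices of the connecting paths. Let $U_v$ consist of block $v$ and the interiors of the paths which meet it. For $f\ge0$, let $\bar f$ be its conditional expectation given all the blocks. Then
$$\operatorname{Ent}f=\operatorname{Ent}_Uf+\operatorname{Ent}\bar f.$$

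Given the blocks, the paths are independent. Assign each path to one of its two blocks. Tensorization of entropy for product measures, together with the monotonicity of $\operatorname{Ent}_U$ in $U$, gives $\operatorname{Ent}_Uf\le\sum_v\operatorname{Ent}_{U_v}f$.

Given the blocks other than $v$, the configuration on $U_v$ is independent of the interiors of the remaining paths. Entropy is convex and does not increase under conditional expectation. Hence $\operatorname{Ent}_v\bar f$, computed under $\bar\mu$, is at most $\operatorname{Ent}_{U_v}f$. We conclude that
$$\operatorname{Ent}f\le(1+C_1)\sum_v\operatorname{Ent}_{U_v}f .$$

The conditional law on $U_v$ belongs to a fixed finite family, and the Glauber dynamics is irreducible for each member. Each member therefore satisfies a log-Sobolev inequality. Since $\operatorname{Var}\sqrt f\le\operatorname{Ent}f$ under any distribution, it follows that $\operatorname{Ent}_{U_v}f\le C_2\sum_{z\in U_v}\operatorname{Ent}_zf$ for a constant $C_2$. Each vertex lies in at most two of the sets $U_v$, so
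$$\operatorname{Ent}f\le C_3\sum_{z\in V(G)}\operatorname{Ent}_zf.$$

By convexity, one step of the Glauber dynamics takes a density $f$ to a density with entropy at most
$$\operatorname{Ent}f-\frac1n\sum_z\operatorname{Ent}_zf\le\Big(1-\frac1{C_3n}\Big)\operatorname{Ent}f.$$
The initial relative entropy is $O(n)$, so Pinsker's inequality gives $\tau_G=O(n\log n)$. □

### 4.2.2 Satisfiable Formulae

**Lemma 15.** *If the formula is satisfiable, then $\mu_G(\operatorname{val}<\frac12)\le e^{-|S|}$ and $\tau_G\ge\frac14e^{|S|}$.*

*Proof.* Let $\nu=\bigotimes_v\nu_v$. For $U\subseteq X^S$, let $Z(U)$ be the sum over $U$ of the weights on the right of (6). Call a site $v$ *faulty* if $x_v\in F_{vw}(x_w)$ for some neighbour $w$, and let $\Phi$ be the number of faulty sites. By (S2) and (S3),
$$\Big|\sum_{\{v,w\}}W_{vw}-K\mathcal E\Big|\le\eta d|S|+2\beta d\,\Phi.\tag{13}$$

Partition $S$ into $d+1$ classes, none containing adjacent sites. Under $\nu$, given the sites outside one class, the sites inside it are faulty independently, each with probability at most $d\eta$. Hölder's inequality over the classes gives
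$$\mathbb E_\nu\,e^{2\beta d\Phi}\le\big(1+d\eta\,e^{2\beta d(d+1)}\big)^{|S|}.$$
By (12) and (13), the set $\mathrm{Low}=\{x:\mathcal E(x)\le(\frac12-\zeta)|S|\}$ therefore satisfies
$$Z(\mathrm{Low})\le\exp\big((\tfrac K2-K\zeta+1)|S|\big).$$

Choose $\sigma$ with $A_\sigma=P$. For $y\in Y$, let $\Omega_y$ be the event that every site $v$ has label $\sigma_v$ and orientation $y$. On this event $\mathcal E=|S|/2$. By (S1), we have $\nu(\Omega_y)\ge(Lm)^{-|S|}$. Moreover, $\nu(\cdot\mid\Omega_y)$ is a product measure whose factors are at most $Lm\,\nu_v$, so $\mathbb E_\nu[\Phi\mid\Omega_y]\le dLm\eta|S|$. Jensen's inequality, with (12) and (13), gives
$$Z(\Omega_y)\ge(Lm)^{-|S|}\exp\big((\tfrac K2-1)|S|\big).$$

Since $K\zeta=3+\log(Lm)$, we have shown that
$$\bar\mu(\mathrm{Low})\le e^{-|S|}\,\bar\mu(\Omega_y)\qquad\text{for every }y\in Y.\tag{14}$$
Every $x$ with $\operatorname{val}(x)<\frac12$ lies in $\mathrm{Low}$, which proves the first assertion.

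Let $\mathcal M_y\supseteq\Omega_y$ be the event that more than half of the sites have orientation $y$. The events $\mathcal M_y$ and $\mathcal M_{-y}$ are disjoint, so we can choose $y$ with $\mu_G(\mathcal M_y)\le\frac12$.

A Glauber step changes at most one block. The chain can therefore leave $\mathcal M_y$ only when the set $I$ of sites with orientation $y$ has size $\lfloor|S|/2\rfloor+1$. In that case, the eigenvalue bound on $P$ and the inequality $|S|\ge6$ give
$$\sum_{v\in I,\,w\notin I}P(v,w)\ge\frac38\cdot\frac{|I|\,(|S|-|I|)}{|S|}\ge\frac{|S|}{12}.$$
A pair across this cut contributes at most $(1-12\zeta)P(v,w)$ to $\mathcal E$, and any other pair contributes at most $P(v,w)$. So the configuration lies in $\mathrm{Low}$.

By (14), the bottleneck ratio of $\mathcal M_y$ is at most $e^{-|S|}$. A set of measure at most $\frac12$ with bottleneck ratio $\phi$ forces $\tau_G\ge1/(4\phi)$ [20, Theorem 7.4], which completes the proof. □

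## 4.3 From Sampling to Satisfiability

Suppose that a self-certifying sampler has expected run-time at most a polynomial $p(n)$ on the rapidly mixing graphs. If it returns a configuration of low value, this is evidence that no satisfying assignment exists. If it fails to return promptly, this is evidence that one does.

**Algorithm 1:** decideSAT$(\varphi)$

**Input:** a 3-CNF formula $\varphi$
**Output:** *satisfiable* or *unsatisfiable*

1. Construct the $n$-vertex graph $G$ of Section 4.2.
2. Run the sampler on $G$ for $3p(n)$ steps.
3. **If** it has output a configuration $x$ with $\operatorname{val}(x)<\frac12$, **return** *unsatisfiable*.
4. **Otherwise**, **return** *satisfiable*.

**Theorem 16** (Theorem 1, restated)**.** *Fix $\Delta\ge3$, and either the Potts model with $q\ge2$ and $0<B<1-q/\Delta$ or the hard-core model with $\lambda>\lambda_c(\Delta)$. For some constant $C$, it is NP-hard to distinguish graphs of maximum degree $\Delta$ with $\tau_G\le Cn\log n$ from those with $\tau_G\ge e^{n/C}$. Unless* NP = RP, *no self-certifying sampler has polynomial expected run-time on the former.*

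*Proof.* The reduction of Section 4.2 is deterministic and has $n=O(|S|)$. The first statement, in the form given in Theorem 1, follows from Lemmas 14 and 15.

For the second, consider Algorithm 1. If $\varphi$ is unsatisfiable, then $\tau_G\le Cn\log n$. By Markov's inequality, the sampler stops in time with probability at least $\frac23$. Its output has value at most $\frac14$ by Lemma 14, so the algorithm then answers correctly.

If $\varphi$ is satisfiable, Definition 2 and Lemma 15 show that the sampler outputs a configuration of value below $\frac12$ with probability at most $\frac14+e^{-6}<\frac13$. Algorithm 1 thus places 3-SAT in BPP, which implies NP = RP [19]. □

# 5 Conclusion

On graphs with $\tau_G\le Cn\log n$, the Glauber dynamics samples approximately in near-linear time. The algorithm of [14] even samples exactly in expected polynomial time, provided that the mixing bound is promised. We have shown that, beyond the uniqueness threshold, this promise cannot be removed unless NP = RP. Under the same assumption, no monotone representation, bounding process or change of underlying chain can give the anti-ferromagnetic Potts model the guarantee that Propp and Wilson obtained for the ferromagnetic Ising model, even with a polynomial loss.

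The theorem also limits proofs of rapid mixing. Any criterion which has polynomial-size, efficiently checkable certificates and which implies subexponential mixing must miss some graphs with $\tau_G\le Cn\log n$, unless NP = coNP. Otherwise the reduction would supply short certificates of unsatisfiability.

The range of parameters is optimal for the hard-core model and for $q=2$, apart from the critical point, because on the other side of the threshold every graph mixes rapidly [9]. For general $q$, it is asymptotically optimal for fixed $B$ and large $\Delta$ by [5].

Several questions remain. Our gadgets come from compactness arguments, so we have no useful estimate of $C$. The proof needs $B>0$ and does not cover proper colourings. It also needs interactions of both signs, and so leaves open whether the ferromagnetic Potts model with $q\ge3$ has a self-certifying sampler which is efficient whenever the Glauber dynamics mixes rapidly.

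# References

[1] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. In *SODA*, 2024.

[2] S. Bhandari and S. Chakraborty. Improved bounds for perfect sampling of $k$-colorings in graphs. In *STOC*, 2020.

[3] N. Bhatnagar, A. Bogdanov, and E. Mossel. The computational complexity of estimating convergence time. arXiv:1007.0089, 2010.

[4] A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. Štefankovič, and E. Vigoda. On mixing of Markov chains: coupling, spectral independence, and entropy factorization. *Electronic Journal of Probability*, 27, 2022. Theorem numbering as in arXiv:2103.07459.

[5] M. Boban, X. Chen, W. Feng, H. Guo, J. Liu, K. Liu, X. Yang, and X. Zhang. Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold. arXiv:2612.26738, 2026.

[6] A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *Journal of Functional Analysis*, 232, 2006.

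[7] J.-Y. Cai, A. Galanis, L. A. Goldberg, H. Guo, M. Jerrum, D. Štefankovič, and E. Vigoda. #BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. *Journal of Computer and System Sciences*, 82, 2016.

[8] Candidate 1040555. *Perfect Sampling from the Anti-Ferromagnetic Potts Model*. M.Sc. thesis, University of Oxford, 2020.

[9] Z. Chen, K. Liu, and E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. In *STOC*, 2021.

[10] T. Ding, H. Liu, Y. Yin, and C. Zhou. Tight bounds for sampling $q$-colorings via coupling from the past. arXiv:2511.04982, 2025.

[11] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

[12] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4), 1998.

[13] A. Galanis, D. Štefankovič, and E. Vigoda. Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region. *J. ACM*, 62(6), 2015.

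[14] A. Göbel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.

[15] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43, 2006.

[16] M. Huber. Perfect sampling using bounding chains. *The Annals of Applied Probability*, 14, 2004.

[17] V. Jain, A. Sah, and M. Sawhney. Perfectly sampling $k\ge(8/3+o(1))\Delta$-colorings in graphs. In *STOC*, 2021.

[18] O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

[19] K.-I Ko. Some observations on the probabilistic algorithms and NP-hard problems. *Information Processing Letters*, 14, 1982.

[20] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. Second edition, American Mathematical Society, 2017.

[21] E. Mossel, D. Weitz, and N. Wormald. On the hardness of sampling independent sets beyond the tree threshold. *Probability Theory and Related Fields*, 143, 2009.

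[22] J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 9, 1996.

[23] A. Sly. Computational transition at the uniqueness threshold. In *FOCS*, 2010.

[24] A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. *The Annals of Probability*, 42(6), 2014.

[25] W. Wu, Y. Xu, and K. Yang. The sharp uniqueness threshold for the antiferromagnetic Potts model on regular trees. arXiv:2611.32635, 2026.
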